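# CVaR RL in Low-rank MDPs with Unobserved Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing the Conditional Value at Risk (CVaR) of the return in a low-rank Markov Decision Process (MDP). Efficient algorithms for this task track a budget, from which every realized reward is subtracted. We ask what happens when the policy sees states and actions but not the realized rewards.

We show that the budget can be replaced by a deterministic summary of $B=O(\epsilon^{-1/2}\log^5\frac{2H}{\epsilon\tau})$ bits, where $\epsilon$ is the accuracy, $H$ the horizon and $\tau$ the risk tolerance. This gives an $\epsilon$-optimal planner running in time $2^{O(B)}\mathrm{poly}(d,A)$ for rank $d$ and $A$ actions, whatever the number of states.

The exponent $1/2$ is optimal already at rank one. Every $\epsilon$-optimal policy in a certain two-state MDP needs $\Omega(\epsilon^{-1/2})$ bits of memory. With one state and three actions, planning needs time $2^{\tilde\Omega(\epsilon^{-1/2})}$ under the Exponential Time Hypothesis. The sample complexity nevertheless remains polynomial.

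## 1 Introduction

Risk-sensitive reinforcement learning (RL) is meant for decisions in which a bad outcome matters more than the average suggests. In many such applications, outcomes arrive late. A clinician chooses several treatments before their long-term effects are known, and an insurer writes contracts before the claims come in. The agent knows the distribution of each outcome it has committed to, but must keep acting without seeing its value.

A standard criterion is the CVaR of the return $R$, the mean of its worst $\tau$-fraction:
$$\mathsf{CVaR}_\tau(R)=\sup_{c\in\mathbb R}\big\{c-\tau^{-1}\mathbb E(c-R)^+\big\}.\tag{1}$$

Our starting point is the work of Zhao et al. (2023), who optimize (1) in low-rank MDPs with polynomially many samples and, given a likelihood oracle, in polynomial time. Their rewards are random, and their policies consult the remaining budget: $c$ minus the rewards received so far. Their formal definition of a history, however, lists only states and actions. Their guarantees are naturally read with rewards added to the history. Taken literally, the definition describes the different problem above, in which the budget cannot be computed. This suggests a question.

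*If realized rewards are hidden, what must a CVaR policy remember in place of the budget, and how hard is planning?*

It suffices to remember the conditional law of the accumulated reward. But this law is infinite-dimensional, and any error made in compressing it is incurred again at each of the $H$ steps. The error is then multiplied by $1/\tau$ in (1). Since planning time is exponential in the size of the summary, both effects must be controlled.

**Contributions.** First, we construct a deterministic streaming summary, or *sketch*, of a sum of independent random variables. It determines the CVaR within $\epsilon$ using $\tilde O(\epsilon^{-1/2})$ bits, with only logarithmic factors in $H$ and $1/\tau$. It yields the planner SKALA (**SK**etch-**A**ugmented **L**SVI for CV**A**R), which runs in time $2^{\tilde O(\epsilon^{-1/2})}\mathrm{poly}(d,A)$.

Second, we prove matching lower bounds. The memory bound is unconditional, and the time bound assumes the randomized Exponential Time Hypothesis (ETH). For fixed $\tau\in(0,1)$, the comparison is as follows.

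| | Rewards observed (Zhao et al.) | Rewards hidden (this paper) |
|---|---|---|
| Policy memory, in bits | $O(\log(H/\epsilon))$ | $\tilde\Theta(\epsilon^{-1/2})$ |
| Planning time | polynomial | $2^{\tilde\Theta(\epsilon^{-1/2})}$ |
| Samples | polynomial | polynomial |

## 2 Related Work

**Low-rank MDPs.** Agarwal et al. (2020) and Uehara et al. (2022) learn low-rank models with a likelihood oracle. We use the reward-free guarantee of Cheng et al. (2023) and the least-squares value iteration algorithm LSVI-UCB of Jin et al. (2020) as black boxes. Running LSVI on tensor-product features inside a known model is the planning strategy of Zhao et al. (2023).

**CVaR RL.** Budget augmentation (Bäuerle and Ott, 2011) underlies the tabular guarantees of Bastani et al. (2022), Wang et al. (2023) and Chen (2026). All of these observe rewards. Exact CVaR threshold problems can be hard even then (Piribauer and Baier, 2023), whereas our hardness holds at inverse-polynomial accuracy. Mannor and Tsitsiklis (2011) show that access to the accumulated reward affects the complexity of mean-variance optimization. Bäuerle and Rieder (2017) handle unobserved costs by taking their conditional law as part of the state. We determine how far that law can be compressed for CVaR.

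**Sums of independent variables.** With deterministic transitions, our problem is to choose a path with independent random weights. The closest algorithm is that of Li and Deshpande (2011). It approximates a utility function by $L=\mathrm{poly}(1/\epsilon)$ exponentials and runs in time exponential in $L$. Li and Yuan (2013) give an alternative based on Poisson approximation. Remark 4.4 shows that uniform approximation by exponentials requires $L=\Omega((\epsilon\tau)^{-2/3})$ here, so it cannot reach the optimal exponent.

Our sketch builds on three known ideas:

- local Taylor expansion of the logarithm of a characteristic function (Diakonikolas et al., 2016);
- local moment-preserving compression of measures (Litterer and Lyons, 2012);
- the frequent-items algorithm of Misra and Gries (1982).

The last of these subtracts equal amounts from many counters. We subtract a geometric progression, which makes the error proportional to a lower-tail probability.

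## 3 Preliminaries

**Notations.** Write $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the problem parameters. The total mass of a nonnegative measure $D$ is $\|D\|$.

### 3.1 Low-rank Episodic MDP

An episode starts at a fixed state $s_1$ and lasts $H$ steps. There are $A$ actions, and the state space may be infinite. Transitions satisfy
$$P_h(s'\mid s,a)=\langle\phi_h(s,a),\psi_h(s')\rangle,$$
where the vectors lie in $\mathbb R^d$, $\|\phi_h\|_2\le1$, and $\|\int g\,\psi_h\|_2\le\sqrt d$ for every $[0,1]$-valued $g$. Given $(s_h,a_h)$, the reward $X_h\in[0,1]$ has a known law $r_h(s_h,a_h)$ and is independent of the past and of the next state. The return is $R=\sum_hX_h$.

A planner may evaluate $\phi$, sample from $P$, and query the law of a reward rounded down to a grid. Its running time counts these calls and arithmetic operations.

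### 3.2 Risk-Sensitive RL with Unobserved Rewards

A policy is **blind** if $a_h$ depends only on $(s_1,a_1,\dots,s_h)$ and private randomness. Under a blind policy, conditionally on all states and actions, the rewards are independent with laws $r_h(s_h,a_h)$.

A blind policy has **$B$ bits of memory** if it carries a string in $\{0,1\}^B$ between steps, and draws its action and next string using only $h$, $s_h$ and the current string.

Blindness changes the optimal value. Take one state, $H=2$ and $\tau=3/4$. The first reward is a fair bit. The second is, by choice, either another fair bit or the constant $1/4$. These choices have CVaR $2/3$ and $7/12$. Randomizing does not help, because (1) is convex in the law of $R$. An agent who sees the first reward and gambles only after a zero obtains $3/4$.

**Goal metric.** A blind policy is *$\epsilon$-optimal* if its CVaR is within $\epsilon$ of the supremum over all blind policies, with no restriction on their memory.

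## 4 Algorithm

SKALA feeds the reward laws met during an episode into a sketch and treats the sketch as part of the state. Fix a resolution $\eta=4^{-J}$, with $J\ge1$ an integer, and an additive error $\xi\in(0,1)$. For a sufficiently large universal constant $C_0$, put
$$m=\Big\lceil C_0\log\frac H{\eta\xi}\Big\rceil,\qquad k=48m\eta^{-1/2},\qquad K=km,\qquad q=1+\frac1k,\qquad \ell_j=2^j\eta .$$
The scales run from $\ell_0=\eta$ to $\ell_J=\sqrt\eta$.

### 4.1 Sketching the Return Distribution

Let $F$ be the distribution function of $1$ plus the average of $m$ independent uniform variables on $[0,1]$. It rises smoothly from $F(1)=0$ to $F(2)=1$. Define
$$u_j(y)=yF(y/\ell_j),\qquad b_j=u_j-u_{j+1},\qquad\text{so that}\qquad u_0=u_J+\sum_{j=0}^{J-1}b_j .\tag{2}$$
The function $u_0$ agrees with $y^+$ outside $[0,2\eta]$. Each bump $b_j$ takes values in $[0,4\ell_j]$ and vanishes outside $(\ell_j,4\ell_j)$.

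The smooth term $u_J$ is determined, up to a tiny error, by frequencies of size $\tilde O(\eta^{-1/2})$. We track these in a *Fourier record*, specified in Lemma A.3.

For each bump $b_j$, we divide the line into *cells* $[i\ell_j/m,(i+1)\ell_j/m)$. We keep a nonnegative measure $f^j$ that gives mass to at most $K$ cells. Initially $f^j$ is the unit mass at zero.

> **Algorithm 1: the update $U(z,\nu)$ of a sketch $z$ by a reward law $\nu$**
>
> 1. Round the reward down to the grid $(\eta/H)\mathbb Z$, and let $\bar\nu$ be its law.
> 2. For $j=0,\dots,J-1$:
>    - **Convolve.** Replace $f^j$ by $f^j*\bar\nu$.
>    - **Prune.** While more than $K$ cells have positive mass, take the leftmost $K+1$ of them, $I_0<\dots<I_K$. Set $\theta=\min_i f^j(I_i)/q^i$. Remove mass $\theta q^i$ from each $I_i$, proportionally from its atoms.
>    - **Compress.** In each cell, replace $f^j$ by a nonnegative measure on at most $m$ of its atoms with the same moments of orders $0,\dots,m-1$. Round all weights down to multiples of $2^{-m}$.
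> 3. Update the Fourier record with $\bar\nu$.

Each pruning round empties a cell. Compression amounts to finding a basic feasible solution of $m$ linear equations. All ties are broken deterministically.

For $c\in[0,H]$, the read-out is
$$G(z,c)=\mathrm{Clip}_{[0,H]}\Big(G_0(z,c)+\sum_{j<J}\int b_j(c-x)\,df^j(x)\Big),$$
where $G_0$ is the Fourier record's estimate of the $u_J$ term. For $c<0$, set $G(z,c)=0$.

### 4.2 Planning in the Augmented MDP

Let $z_0$ be the initial sketch and $z_h=U(z_{h-1},r_h(s_h,a_h))$. The augmented MDP has state $(s_h,z_{h-1})$ and terminal cost $G(z_H,c)$. Its policies are blind, because the update uses only the law of each reward. Define
$$W(\pi,c)=c-\tau^{-1}\mathbb E_\pi G(z_H,c).$$

> **Algorithm 2: SKALA**
>
> 1. Choose $\eta=4^{-J}\in(\epsilon/36,\epsilon/9]$ and $\xi=\eta\tau$.
> 2. For each $c\in\eta\mathbb Z\cap[-\eta,H]$, run LSVI-UCB for $T_1$ simulated episodes in the augmented MDP.
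> 3. For every resulting pair $(\pi,c)$, estimate $W(\pi,c)$ from $T_2$ fresh simulations.
> 4. Return the policy of the pair with the largest estimate.

The features and the values of $T_1,T_2$ are given in Appendix A.4.

### 4.3 Main Results

**Theorem 4.1 (Sketch).** *The sketch occupies $O(\eta^{-1/2}\log^5\frac H{\eta\xi})$ bits, and $U$ and $G$ are computable in time polynomial in $H/(\eta\xi)$. Let $X_1,\dots,X_H\in[0,1]$ be independent, let $R$ be their sum, and let $z_H$ be the sketch of their laws. Then, for every $c\le H$,*
$$\mathbb E(c-2\eta-R)^+-\xi\ \le\ G(z_H,c)\ \le\ \mathbb E(c+\eta-R)^++\xi .\tag{3}$$

The two errors play different roles. The parameter $\eta$ only shifts the threshold, so its effect on (1) is not divided by $\tau$. The parameter $\xi$ is divided by $\tau$, but enters the sketch size only logarithmically.

**Theorem 4.2 (Planning).** *Let $\epsilon,\delta\in(0,1)$ and $\tau\in(0,1]$. With probability at least $1-\delta$, SKALA returns an $\epsilon$-optimal blind policy with*
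$$B=O\Big(\epsilon^{-1/2}\log^5\frac{2H}{\epsilon\tau}\Big)$$
*bits of memory. Its running time is $2^{O(B)}\,\mathrm{poly}(d,A,\log(1/\delta))$.*

Existing reward-free exploration results extend this to unknown transitions.

**Corollary 4.3 (Learning).** *Suppose the unknown embeddings belong to a known finite class $\mathcal F$ of low-rank models. With probability at least $1-\delta$, a policy as in Theorem 4.2 can be learned from*
$$\tilde O\Big(\frac{H^7d^2A(d^2+A)}{\tau^2\epsilon^2}\Big)$$
*trajectories, where $\tilde O$ also hides factors of $\log(|\mathcal F|/\delta)$.*

The polynomial factors here are no larger than those obtained by Zhao et al. with observed rewards.

**Remark 4.4 (Exponentials alone do not suffice).** Suppose a sum $g$ of $L$ complex exponentials is within $\alpha$ of $y^+$ on $[-1,1]$, and put $n=2L$. The $n\times n$ matrix with entries
$$n\Big[g\big(\tfrac{i-j+1}n\big)-2g\big(\tfrac{i-j}n\big)+g\big(\tfrac{i-j-1}n\big)\Big]$$
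has rank at most $L$, so its squared Frobenius distance from the identity is at least $L$. It is also entrywise within $4n\alpha$ of the identity. Hence $L\le16n^4\alpha^2$, that is, $L\ge(16\alpha)^{-2/3}$. Substituting a uniform approximation into (1) calls for $\alpha=O(\epsilon\tau)$.

The proof of Theorem 4.1 rests on one property of pruning. The mass removed from any cell is about a $1/k$ fraction of the mass removed to its left. Thus the error on a bump is controlled by a lower-tail probability. This control is invariant under translation, so it survives later convolutions. Since each unit of mass is removed only once, the error does not grow with $H$. Appendix A gives the details.

## 5 Lower Bounds

Fix any $\tau\in(0,1)$. Constants in this section may depend on $\tau$.

**Theorem 5.1 (Memory).** *For every sufficiently small $\epsilon$, there is a rank-one MDP with two states, two actions and $H=O(\epsilon^{-1/2})$ in which every $\epsilon$-optimal blind policy needs $\Omega(\epsilon^{-1/2})$ bits of memory.*

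**Theorem 5.2 (Time).** *Consider explicitly given MDPs with one state and three actions. Consider algorithms that find an $\epsilon$-optimal blind policy with probability at least $2/3$, and include the execution of one episode in their running time.*

1. *Unless $\mathsf{NP}=\mathsf{RP}$, no such algorithm runs in time polynomial in the input size and $1/\epsilon$.*
2. *Under randomized ETH, there is a constant $C$ such that no such algorithm runs in time $2^{\epsilon^{-1/2}/\log^C(1/\epsilon)}$ times a polynomial in the input size. This holds even when $H=O(\epsilon^{-1/2})$.*

In the instances of Theorem 5.2, rewards lie on a grid of polynomial size. The CVaR of any given action sequence is therefore easy to compute, as is the optimal policy when rewards are observed.

Both theorems use one construction. Rewards occasionally jump up or down, and an upward jump at one step can cancel a downward jump at another. The policy gains by making these cancellations exact. There is room for $M$ cancelling pairs. Each occurs with probability $\Theta(M^{-2})$ and is worth $\Theta(M^{-1})$, for a total of $\Theta(M^{-2})$. Accuracy $\epsilon$ therefore encodes about $\epsilon^{-1/2}$ constraints. The proofs are in Appendix B.

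## 6 Concluding Remarks

Hiding the realized rewards leaves CVaR RL in low-rank MDPs statistically tractable. It raises the memory requirement to $\tilde\Theta(\epsilon^{-1/2})$ bits and, under ETH, the planning time to $2^{\tilde\Theta(\epsilon^{-1/2})}$.

We have not optimized the logarithmic factors. In particular, for fixed $\epsilon$ our time bound is quasi-polynomial in $H/\tau$, and we do not prove a polynomial one. Rewards revealed after a fixed delay are another open case, since our sketch does not support removing a summand.

## A Proofs for Section 4

Let $\bar X_h$ be the rounded rewards and $\bar R$ their sum, so that $R-\eta\le\bar R\le R$.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $C(mH/\eta)^C(3/4)^m$ for a universal constant $C$ independent of $C_0$. Taking $C_0$ large makes the final negligible error at most $\xi$.

Differentiating $F$ replaces one uniform convolution factor by $m(\delta_0-\delta_{1/m})$. Hence $F^{(m-1)}$ is Lipschitz and
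$$\|F^{(i)}\|_\infty\le(2m)^i\qquad(0\le i\le m),\tag{4}$$
where the $m$-th derivative exists almost everywhere.

### A.1 The Fine Scales

Define $\chi_j(y)=F(y/\ell_j-1)$ and $\gamma_j=\ell_j\sqrt\eta$. Then
$$\mathbf 1\{y\ge3\ell_j\}\le\chi_j(y)\le\mathbf 1\{y>2\ell_j\},\qquad\sum_{j<J}\gamma_j\le\eta.\tag{5}$$
In this subsection we fix $j<J$ and omit it from the notation.

**Lemma A.1 (One pruning round).** *Let $D$ be the measure removed in one round. For every $t\in\mathbb R$,*
$$\int(b-\gamma\chi)(t-x)\,dD(x)\le48m2^{-m}\|D\| .$$

*Proof.* Put $Q=\int\chi(t-x)\,dD(x)$. The function $b(t-\cdot)$ vanishes outside $(t-4\ell,t-\ell)$, an interval that meets at most $3m+1\le4m$ cells.

Suppose the selected cell $I_i$ meets this interval. If $i'<i-2m$, at least $2m$ cells lie strictly between $I_{i'}$ and $I_i$. Every $x\in I_{i'}$ then satisfies $x<t-3\ell$, so $\chi(t-x)=1$. For $i\ge2m$ this gives
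$$Q\ge\sum_{i'<i-2m}\theta q^{i'}=k\theta\,(q^{i-2m}-1).$$
Since $k\ge2m$, it follows that
$$D(I_i)=\theta q^i\le q^{2m}(\theta+Q/k)\le3(\theta+Q/k).$$
The last display also holds for $i<2m$. Summing over at most $4m$ cells and using $b\le4\ell$,
$$\int b(t-x)\,dD(x)\le48m\ell\,(\theta+Q/k)=48m\ell\theta+\gamma Q .$$
Finally, $\ell\le1$ and $\theta\le q^{-K}\|D\|\le2^{-m}\|D\|$. ∎

**Lemma A.2.** *The final measure $f$ satisfies, for every $t$,*
$$\mathbb E(b-\gamma\chi)(t-\bar R)-\mathrm{negl}\ \le\ \int b(t-x)\,df(x)\ \le\ \mathbb E\,b(t-\bar R)+\mathrm{negl}.$$

*Proof.* Let $f_h$ be the stored measure after $h$ updates, and let $\mu_h$ be the law of $\bar X_1+\dots+\bar X_h$. For $g\in\{b,\ \gamma\chi-b\}$, set
$$e_h(g)=\sup_t\int g(t-x)\,d(f_h-\mu_h)(x).$$
Then $e_0(g)=0$. We follow this quantity through the three operations.

*Convolution.* Convolving both measures with the same probability law averages over shifts of $t$. It cannot increase the supremum.

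*Pruning.* For $g=b\ge0$, removing mass cannot increase the supremum. For $g=\gamma\chi-b$, Lemma A.1 bounds the increase by $48m2^{-m}\|D\|$. No operation increases total mass, so the masses $\|D\|$ sum to at most one over all rounds of all updates.

*Compression.* By (4) and the product rule,
$$\|b^{(m)}\|_\infty\le9(2m/\ell)^m,\qquad\|\chi^{(m)}\|_\infty\le(2m/\ell)^m .$$
A cell has radius $\ell/(2m)$. On each cell, $g(t-\cdot)$ is therefore within $10/m!$ of a polynomial of degree less than $m$. Matching moments changes the total integral by at most $20/m!$. Rounding at most $Km$ weights changes it by at most $5Km2^{-m}$.

Summing over $H$ updates, both values of $e_H(g)$ are at most negligible. The choice $g=b$ gives the upper bound. The other choice gives the lower bound, because $b\ge b-\gamma\chi$ and $f\ge0$. ∎

### A.2 The Coarse Scale

**Lemma A.3 (Fourier record).** *There is a deterministic streaming record of $O(m^4\eta^{-1/2})$ bits whose read-out satisfies $|G_0(z_H,c)-\mathbb E\,u_J(c-\bar R)|\le\mathrm{negl}$ for all $c\in[0,H]$. Updates and read-outs take polynomial time.*

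*Proof.* Let $\varphi_h(\omega)=\mathbb Ee^{\mathrm i\omega\bar X_h}$, $\varphi=\prod_h\varphi_h$ and $\Lambda=4m/\ell_J$.

**Step 1: recording $\varphi$ on $[-\Lambda,\Lambda]$.** Every point of this interval is within $1/10$ of a center $\omega_0\in\frac15\mathbb Z\cap[-\Lambda,\Lambda]$. For complex $|\zeta|\le1/5$,
$$|\varphi_h(\omega_0+\zeta)-\varphi_h(\omega_0)|\le e^{1/5}-1<0.23 .$$
For each center we keep one polynomial $\Sigma$, initially zero, and a list of at most $m$ polynomials, initially empty. By *encoding* a function we mean taking its first $m$ Taylor coefficients in the variable $5\zeta$ and rounding them to $m$ fractional bits. If the function is analytic and $O(1)$ on $|\zeta|\le1/5$, Cauchy's estimate shows that the coefficients are $O(1)$. The encoding error on $|\zeta|\le1/10$ is then $O(2^{-m})$.

At update $h$, a constant-precision evaluation certifies one of the following two cases.

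- If $|\varphi_h(\omega_0)|\ge0.49$, then $|\varphi_h(\omega_0+\zeta)/\varphi_h(\omega_0)-1|<1/2$ on the disc. Thus $\varphi_h$ has an analytic logarithm of modulus $O(1)$ there. Add its encoding to $\Sigma$.
- If $|\varphi_h(\omega_0)|\le0.51$, then $|\varphi_h|<3/4$ on the disc. Append the encoding of $\varphi_h$ to the list, unless the list is full.

Now let $\omega$ be real and within $1/10$ of $\omega_0$, and recall that every $|\varphi_h(\omega)|\le1$. If the list is full, then $|\varphi(\omega)|\le(3/4)^m$, and we estimate it by zero. Otherwise, $e^\Sigma$ times the product of the list estimates it within $O(H2^{-m})$. Each center uses $O(m^3)$ bits, and there are $O(m\eta^{-1/2})$ centers.

**Step 2: expanding $u_J$.** Let
$$v(y)=y\big[F(y/\ell_J)-F((y-H)/\ell_J)\big].$$
This function equals $u_J$ on $[-H,H]$ and is supported in $[0,2H]$. We have $\|v\|_\infty\le2H$ and, by (4), $\|v^{(m)}\|_\infty\le5H(\Lambda/2)^m$.

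Expand $v$ in a Fourier series on $[-3H,3H]$, with frequencies $\omega\in\frac\pi{3H}\mathbb Z$. Integration by parts gives
$$|\hat v(\omega)|\le\min\Big\{2H,\ 5H\Big(\frac{\Lambda}{2|\omega|}\Big)^m\Big\}.$$
Consequently,
$$\sum_{|\omega|\le\Lambda}|\hat v(\omega)|=O(H^2\Lambda),\qquad\sum_{|\omega|>\Lambda}|\hat v(\omega)|=O(H^2\Lambda2^{-m}).$$
Since $c-\bar R\in[-H,H]$,
$$\mathbb E\,u_J(c-\bar R)=\sum_\omega\hat v(\omega)e^{\mathrm i\omega c}\varphi(-\omega).$$
Define $G_0$ by truncating this sum at $\Lambda$, substituting the estimates of Step 1, and taking the real part. Both errors are negligible. As $v$ is an explicit piecewise polynomial, the sum can be evaluated to negligible error in polynomial time. ∎

### A.3 Proof of Theorem 4.1

Each $f^j$ has at most $Km=48m^3\eta^{-1/2}$ atoms. An atom's grid position and weight take $O(m)$ bits, and there are $J\le m$ scales. With the Fourier record, the total is $O(m^5\eta^{-1/2})$ bits. The grid has $H^2/\eta+1$ points, so all operations take polynomial time.

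For $c<0$, (3) is immediate. Otherwise put $Y=c-\bar R$. By (2) and Lemmas A.2 and A.3, the read-out before clipping lies between
$$\mathbb E\Big[u_0(Y)-\sum_{j<J}\gamma_j\chi_j(Y)\Big]-\xi\qquad\text{and}\qquad\mathbb E\,u_0(Y)+\xi .$$
We always have $0\le u_0(y)\le y^+$. For $y\le2\eta$, every $\chi_j(y)$ vanishes by (5). For $y>2\eta$, we have $u_0(y)=y$ and $\sum_j\gamma_j\chi_j(y)\le\eta$.

The read-out therefore lies between $\mathbb E(Y-2\eta)^+-\xi$ and $\mathbb EY^++\xi$. Both expectations are in $[0,H]$, so clipping preserves these bounds. Now use $R-\eta\le\bar R\le R$. ∎

### A.4 Proof of Theorem 4.2

**The surrogate objective.** Let $\pi$ be any blind policy. Conditionally on its states and actions, the rewards are independent, so (3) applies. Averaging, and using $\xi=\eta\tau$, gives
$$W(\pi,c)\le\mathsf{CVaR}_\tau(\pi)+3\eta\qquad\text{for every }c\le H.\tag{6}$$
Let $c^*\in[0,H]$ attain (1) for $\pi$. The grid in Algorithm 2 contains a point $c\in(c^*-2\eta,c^*-\eta]$. For this point,
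$$W(\pi,c)\ge c-\tau^{-1}\mathbb E_\pi(c^*-R)^+-\eta\ge\mathsf{CVaR}_\tau(\pi)-3\eta.\tag{7}$$

**Linearity.** Encode sketches in $\{0,1\}^B$, defining $U$ and $G\in[0,H]$ arbitrarily on inputs that never arise. Let $e_z$ denote the standard basis vectors of $\mathbb R^{2^B}$. For $h<H$, the augmented transition kernel is the inner product of
$$\phi_h(s,a)\otimes e_{U(z,r_h(s,a))}\qquad\text{and}\qquad\psi_h(s')\otimes e_{z'} .$$
These embeddings satisfy the normalization of Section 3.1 in dimension $d2^B$.

At step $H$, use the feature $e_{U(z,r_H(s,a))}$, move to an absorbing state, and pay reward $1-G(z_H,c)/H$. This reward is linear in the feature, with coefficients in $[0,1]$. All other rewards are zero. Including $h$ in the state and taking a direct sum gives a linear MDP of dimension $\bar d=O(Hd2^B)$.

**Optimization.** Apply Lemma C.1 with $T_1=\tilde O(\bar d^{\,3}H^6/\xi^2)$ and a union bound over $c$. With probability at least $1-\delta/2$, for every grid point $c$, some generated policy has expected terminal cost within $\xi$ of the optimum. Every blind policy is a history-dependent policy of the augmented MDP. That generated policy is therefore within $\eta$ of $\sup_\pi W(\pi,c)$ over all blind $\pi$.

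Take $T_2=O\big(H^2\xi^{-2}\log\frac{HT_1}{\eta\delta}\big)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all estimates of $W$ are accurate within $\eta$.

The selected pair is then within $3\eta$ of the supremum of $W$ over blind policies and grid points. By (6) and (7), its policy loses at most $9\eta\le\epsilon$ in CVaR. This policy remembers only $z_{h-1}$. The total time is polynomial in $\bar d$, $A$, $H/\xi$ and $\log(1/\delta)$, which gives the stated bound. ∎

### A.5 Proof of Corollary 4.3

Apply Lemma C.2 with $\kappa=\epsilon\tau/(4H^2)$ to obtain a model $\widehat P$. Given a blind policy, consider the Markov policy that draws $a_h$ from its conditional law given $s_h$ under $P$. By induction on $h$, the two policies have the same state-action marginals. The guarantee of Lemma C.2 thus holds for blind policies too.

Couple the two models step by step until their trajectories first differ. This happens with probability at most $H\kappa$. For $c\in[0,H]$, the two values of $\mathbb E(c-R)^+$ then differ by at most $H^2\kappa$. Hence every blind policy's CVaR changes by at most $\epsilon/4$. Running SKALA on $\widehat P$ with accuracy $\epsilon/2$, and giving each stage failure probability $\delta/2$, proves the claim. ∎

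## B Proofs for Section 5

### B.1 The Construction

Fix an integer $M\ge1$ and a rational $\lambda$ with $0<\lambda\le\min(\tau,1-\tau)$. Put $p=\lambda/(2M)$.

There are $M$ *links*. Link $e\in[M]$ has two *ports*, at positions $+2e$ and $-2e$, which are assigned to two different steps of the episode. The state and action at a step determine whether each of its ports is *sharp* or *blurred*.

At each step at most one of its ports fires, each with probability $p$. Define $Y_h$ to be:

- zero, if no port fires;
- the port's position, if a sharp port fires;
- the port's position plus an independent uniform sign $\pm1$, if a blurred port fires.

The reward is $X_h=\frac12+\frac{Y_h}{4M+2}\in[0,1]$. A link is *matched* if both of its ports are sharp. Let $N$ be the number of matched links.

**Lemma B.1.** *There are constants $C_*$ and $\Gamma\ge\lambda^2/(48M^2)$, independent of the policy, such that every blind policy satisfies*
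$$\big|\mathsf{CVaR}_\tau(\pi)-C_*-\Gamma\,\mathbb E_\pi N/M\big|\le4\lambda\Gamma .$$
*Consequently, if $\epsilon\le\lambda^3/(48M^2)$, every $\epsilon$-optimal blind policy satisfies*
$$\mathbb E_\pi N\ge\sup_{\pi'\ \mathrm{blind}}\mathbb E_{\pi'}N-9\lambda M.\tag{8}$$

*Proof.* Put $Y=\sum_hY_h$. The port positions sum to zero, so $\mathbb EY=0$. Also, $\mathbb P(Y\ne0)\le2Mp=\lambda$. Hence $H/2$ is a $\tau$-quantile of $R$ and attains (1), which gives
$$\mathsf{CVaR}_\tau(\pi)=\frac H2-\frac{\mathbb E_\pi|Y|}{2\tau(4M+2)}.\tag{9}$$

Condition on the states and actions. Let $S$ be the set of ports that fire and $T$ the sum of their positions. Because the policy is blind, the conditional law of $S$ is the same for all trajectories and policies.

Put $\Delta(S)=\mathbb E[\,|Y|\mid S\,]-|T|$ and $j=|S|$. Given $S$, the variable $Y-T$ has mean zero and modulus at most $j$. Therefore $0\le\Delta(S)\le j$, and $\Delta(S)=0$ whenever $|T|\ge j$.

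*Sets with $j\le2$.* Positions are nonzero even integers, so only the two ports of a single link can contribute. Such a set has probability between $(1-\lambda)p^2$ and $p^2$. If the link is matched, then $\Delta=0$. Otherwise $\Delta=1$, since both one uniform sign and the sum of two have mean absolute value one.

*Sets with $j\ge3$.* Each has probability at most $p^j$. Once $j-1$ ports are chosen, the condition $|T|<j$ confines the last position to an open interval of length $2j$. This leaves at most $j$ choices. There are thus at most $j(2M)^{j-1}/j!$ contributing sets of size $j$. Since $\lambda\le1/2$, their total contribution is at most
$$p\sum_{j\ge3}\frac{j\lambda^{j-1}}{(j-1)!}\le2p\lambda^2=4\lambda Mp^2 .$$

Combining the two cases,
$$-\lambda Mp^2\le\mathbb E|Y|-\mathbb E|T|-p^2(M-N)\le4\lambda Mp^2 .$$
Average over trajectories and substitute into (9). This proves the first claim, with
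$$\Gamma=\frac{Mp^2}{2\tau(4M+2)}=\frac{\lambda^2}{16\tau M(2M+1)}\ge\frac{\lambda^2}{48M^2}.$$
Applying it to $\pi$ and to a competitor, and using $\epsilon\le\lambda\Gamma$, gives (8). ∎

### B.2 Proof of Theorem 5.1

Fix $\lambda\le\min(\tau,1-\tau,1/72)$. Set $n=\lfloor\sqrt{\lambda^3/(192\epsilon)}\rfloor$, $M=2n$ and $H=2n+1$. States and actions are bits, and every next state is uniform. The rank is therefore one.

Index the links by $(i,\sigma)\in[n]\times\{0,1\}$.

- The positive port of $(i,\sigma)$ belongs to step $1+i$, and is sharp exactly when $s_{1+i}=\sigma$.
- Its negative port belongs to step $n+1+i$, and is sharp exactly when $a_{n+1+i}=\sigma$.

Then $N$ counts the indices $i$ with $a_{n+1+i}=s_{1+i}$. A policy with full memory achieves $N=n$. By (8), every $\epsilon$-optimal policy has $\mathbb EN\ge3n/4$.

Suppose such a policy has $B$ bits of memory. Its last $n$ actions depend on $(s_2,\dots,s_{n+1})$ only through its memory after step $n+1$. These states are independent fair bits. Data processing, Fano's inequality and concavity of the binary entropy $h_2$ give
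$$B\ge\sum_{i=1}^nI(s_{1+i};a_{n+1+i})\ge n\big(1-h_2(1/4)\big)>0.18\,n .\qquad∎$$

### B.3 Proof of Theorem 5.2

Take a 3-CNF formula with $L$ clauses, each with three literal occurrences (repetitions are allowed). Build a one-state MDP with one step for each variable that occurs and one for each clause. Thus $H\le4L$.

Each occurrence is a link, so $M=3L$. Its positive port belongs to its variable's step, and its negative port to its clause's step.

- At a variable's step, action 1 sets the variable to true, and actions 2 and 3 set it to false. The sharp ports are those of the literals made true.
- At a clause's step, action $i$ makes only the port of the $i$-th occurrence sharp.

For any action sequence, $N$ is at most the number of clauses satisfied by the chosen assignment. Equality holds for suitable clause actions.

Suppose the formula is either satisfiable or has no assignment satisfying more than $(1-\beta)L$ clauses. Choose a rational $\lambda$ between one half of $\min(\tau,1-\tau,\beta/54)$ and that value, and set $\epsilon=\lambda^3/(48M^2)$.

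In the satisfiable case, (8) gives $\mathbb E(L-N)\le\beta L/2$ for every $\epsilon$-optimal policy. By Markov's inequality, one episode has $N>(1-\beta)L$ with probability at least $1/2$. In the other case, this event is impossible. Planning and executing one episode, repeated a constant number of times, therefore distinguishes the cases with one-sided bounded error.

For part 1, take $\beta=1/L$, which is valid for every formula. The instance has polynomial size and $\epsilon=\Theta(L^{-5})$. A polynomial-time planner would place 3-SAT in $\mathsf{RP}$.

For part 2, start from a formula with $L_0$ clauses and apply Lemma C.3(a). Now $\beta$ is constant, $L=O(L_0\log^{C_1}L_0)$ and $\epsilon=\Theta(L^{-2})$. In particular, $H=O(\epsilon^{-1/2})$. With $C=C_1+1$, the supposed planner decides satisfiability in time
$$2^{O(L/\log^{C}L)}\,\mathrm{poly}(L_0)=2^{o(L_0)}.$$
This contradicts Lemma C.3(b). ∎

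## C Auxiliary Lemmas

**Lemma C.1** (Jin et al., 2020, Theorem 3.1). *Consider a linear MDP with known features of dimension $\bar d$, normalized as in Section 3.1. Suppose its rewards lie in $[0,1]$ and are linear in the features, with coefficient norm at most $\sqrt{\bar d}$. With probability at least $1-\delta$, the suboptimalities of the policies used by LSVI-UCB in $T_1$ episodes sum to*
$$O\Big(\sqrt{\bar d^{\,3}H^4T_1}\,\log\frac{2\bar dHT_1}{\delta}\Big).$$
*The running time is polynomial in $\bar d,A,H,T_1$.*

**Lemma C.2** (Cheng et al., 2023, Theorem 3). *Given a finite class containing the true embeddings, the algorithm RAFFLE uses $\tilde O(H^3d^2A(d^2+A)/\kappa^2)$ trajectories. With probability at least $1-\delta$, it returns a model $\widehat P$ from the class such that, for every Markov policy $\pi$ and every $h$,*
$$\mathbb E_{\pi,P}\big\|\widehat P_h(\cdot\mid s_h,a_h)-P_h(\cdot\mid s_h,a_h)\big\|_{\mathrm{TV}}\le\kappa .$$

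**Lemma C.3.**

(a) (Dinur, 2007.) *There are constants $\beta,C_1>0$ and a polynomial-time map from 3-CNF formulas with $L_0$ clauses to 3-CNF formulas with $O(L_0\log^{C_1}L_0)$ clauses, with the following properties. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least a $\beta$-fraction of the output clauses.*

(b) (Impagliazzo et al., 2001.) *Assume randomized ETH: for some $\sigma>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{\sigma n})$. Then no bounded-error algorithm decides 3-SAT with $L_0$ clauses in time $2^{o(L_0)}$.*
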